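# Well-Conditioned Regularization of Linear Copositive Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithms of Kostyukova and Tchemisova turn a feasible linear copositive problem into a semi-infinite problem satisfying a Slater-type condition. We prove a quantitative strengthening. For any point in the relative interior of the feasible set, the problem can be rewritten on the affine hull of this set as an ordinary copositive problem for which that point is a well-conditioned Slater point. No variables are added. The new matrix order and the condition number are polynomially bounded in the original order and in $\log\chi$, where $\chi$ measures the nonzero minors of the original constraint matrix at the chosen point. If this matrix is rational, both are polynomial in its binary length. Some dependence on the data is unavoidable, even for matrices of order two. The affine hull is found, or infeasibility is detected, from at most $n+1$ regular auxiliary problems, where $n$ is the number of variables. The earlier algorithms can require exponentially many.

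## 1. Introduction

Copositive programming (CoP) is linear optimization over the cone of symmetric matrices whose quadratic forms are non-negative on the non-negative orthant. Together with its dual, it gives exact convex models of many hard problems, including mixed-binary quadratic programs [1].

Duality theory and numerical methods for CoP usually assume the Slater condition. A *regularization* replaces a problem that violates this condition by an equivalent one that satisfies it, or a substitute for it. For numerical purposes the margin in the condition also matters, since it controls the Lagrange multipliers and the effect of small constraint violations.

In semidefinite programming both issues are settled by linear algebra once the minimal face is known. Facial reduction [2,3] gives a strictly feasible semidefinite problem, and a congruence maps any chosen Slater matrix to the identity. Neither step carries over directly to CoP. A face of the copositive cone need not be a copositive cone, and the automorphisms of this cone are generated by permutations and positive diagonal scalings [4].

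Kostyukova and Tchemisova developed a regularization theory for CoP based on *immobile indices*, the indices of constraints that are active on the whole feasible set [5–8]. Their algorithms RLCoP-1, RLCoP-2, and RLCoP-3 in [5] stop after finitely many iterations. They either detect infeasibility or return a semi-infinite programming (SIP) problem with finitely many linear constraints and a strictly feasible semi-infinite part. The closest description of faces is [7, Lemma 3]. It lists all minimal zeros, a notion studied by Hildebrand [9]. These results give no polynomial bound on the size of the regularized problem and no bound on its Slater margin.

We bound both quantities, and the regularized problem is again a standard copositive problem (Theorem 1). The main new tool is a substitute for the congruence: a linear embedding into a larger copositive cone that replaces a condition number $\kappa$ by one that is polynomial in the order and in $\log\kappa$ (Proposition 4). The bounds concern size, conditioning, and the number of auxiliary problems. We do not claim a polynomial running time.

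Several ingredients are borrowed. Subtracting zeros from a test vector is used in [7,8], and the iteration count is the usual dimension argument of facial reduction. Encoding binary variables by complementarity is standard [1]. We also use maximum-volume bases, known as Auerbach bases or barycentric spanners [10], and a sampling argument of Nesterov [11].

Section 2 states the main result. Section 3 proves the representations on which it rests. Section 4 describes the algorithm and gives lower bounds. Section 5 concludes, and Appendix A contains the technical proofs.

## 2. Problem Statement, Notation, and the Main Result

Let $\mathcal S^p$ be the space of real symmetric $p\times p$ matrices. Write $\mathbf e$ for an all-ones vector, $e_k$ for the unit vectors, and $\|D\|$ for the largest absolute value of an entry of $D$. Put
$$T_p:=\{t\in\mathbb R^p_+:\mathbf e^\top t=1\},\qquad \mathcal{COP}^p:=\{D\in\mathcal S^p:t^\top Dt\ge0\ \ \forall t\in T_p\}.$$
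For $p\ge2$ and $A_0,\dots,A_n\in\mathcal S^p$, consider the problem
$$\min_{x\in\mathbb R^n}c^\top x\quad\text{s.t.}\quad \mathcal A(x):=A_0+\sum_{j=1}^nx_jA_j\in\mathcal{COP}^p.\tag{1}$$
Its feasible set is denoted by $X$. An index $t\in T_p$ is *immobile* if $t^\top\mathcal A(x)t=0$ for all $x\in X$.

A matrix $H\in\mathcal S^q$ is *strictly copositive* if its form is positive on $T_q$. Its *condition number* is then
$$\kappa(H):=\frac{\max_{v\in T_q}v^\top Hv}{\min_{v\in T_q}v^\top Hv}.$$
For a real matrix $R$, let $\chi(R)$ be the least number $\chi\ge2$ such that all nonzero minors of $R$ have absolute values in $[1/\chi,\chi]$. If $R$ is rational of binary length $\ell$, then $\log\chi(R)=O(\ell)$ [12, Theorem 3.2].

We will use two elementary facts. First, if $D$ is copositive, $\tau\ge0$, and $\tau^\top D\tau=0$, then first-order optimality gives
$$D\tau\ge0,\qquad (D\tau)_k=0\ \text{ whenever }\tau_k>0.\tag{2}$$
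Second, evaluation at $e_i$ and $(e_i+e_j)/2$ gives
$$\|D\|\le3\max_{t\in T_p}|t^\top Dt|\qquad\forall D\in\mathcal S^p.\tag{3}$$

**Theorem 1.** *There is an absolute constant $c_0$ such that the following holds for every problem (1) with real data.*

*(i) The algorithm of Section 4.1 solves at most $n+1$ SIP problems, each satisfying the Slater condition. It either establishes that $X=\varnothing$ or finds $\operatorname{aff}X$ and a point of $\operatorname{relint}X$.*

*(ii) For every $\bar x\in\operatorname{relint}X$ there is an affine map $\mathcal A^*:\operatorname{aff}X\to\mathcal S^q$ such that*
$$X=\{x\in\operatorname{aff}X:\mathcal A^*(x)\in\mathcal{COP}^q\},\tag{4}$$
*the matrix $\mathcal A^*(\bar x)$ is strictly copositive, and*
$$\max\{q,\ \kappa(\mathcal A^*(\bar x))\}\le\bigl(p+\log_2\chi(\mathcal A(\bar x))\bigr)^{c_0}.\tag{5}$$

After parametrizing $\operatorname{aff}X$, we obtain a strictly feasible problem of the form (1) with $\dim X$ variables. The next corollary shows what the bound on the condition number provides.

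**Corollary 1.** *Scale $\mathcal A^*$ so that the minimum of $v^\top\mathcal A^*(\bar x)v$ on $T_q$ is $1$, and put $\kappa^*:=\kappa(\mathcal A^*(\bar x))$.*

*(a) The entries of $\mathcal A^*(\bar x)$ are at most $3\kappa^*$ in absolute value. So are those of $\mathcal A^*(\bar x+d)-\mathcal A^*(\bar x)$ whenever $\bar x\pm d\in X$.*

*(b) If $x\in\operatorname{aff}X$, $\varepsilon\ge0$, and $v^\top\mathcal A^*(x)v\ge-\varepsilon$ on $T_q$, then $(x+\varepsilon\bar x)/(1+\varepsilon)\in X$.*

*(c) If the optimal value $\mathrm{val}$ of (1) is finite, then the Lagrangian dual of the regularized problem attains it. Every dual optimal matrix $U$ satisfies $\mathbf e^\top U\mathbf e\le c^\top\bar x-\mathrm{val}$.*

**Proof.** Statement (a) follows from (3) and (4), and (b) follows from (4). In (c), attainment follows from the Slater condition. Since $U$ is completely positive, $c^\top\bar x-\mathrm{val}=\operatorname{trace}(U\mathcal A^*(\bar x))\ge\mathbf e^\top U\mathbf e$. $\square$

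## 3. Immobile Indices and Representations of the Feasible Set

Below, "polynomially bounded" always refers to a polynomial that does not depend on the data.

### 3.1. Properties of Immobile Indices

Let $L\subset\mathcal S^p$ be a subspace and $F:=L\cap\mathcal{COP}^p$. Call a finite non-empty set $\mathcal C\subset L$ *dominating* if $L=\operatorname{cone}\mathcal C-F$. For example, a basis of $L\neq\{0\}$ together with the negative of its sum is dominating. Fix a dominating set and put
$$Z:=\{\tau\in\mathbb R^p_+:\ \tau_k(C\tau)_k\le0\ \ \forall k,\ \forall C\in\mathcal C\}.$$

**Proposition 1.** *Let $\tau\in Z$.*

*(a) We have $\tau^\top D\tau=0$ for all $D\in L$. Hence $D\tau\ge0$ for $D\in F$, and $\tau_k(C\tau)_k=0$ for all $k$ and $C\in\mathcal C$.*

*(b) If $(C\tau)_k\le0$ for all $C\in\mathcal C$, then $(D\tau)_k=0$ for all $D\in L$.*

**Proof.** A linear functional that is non-positive on $\mathcal C$ and non-negative on $F$ is non-positive on $L$, so it vanishes on $L$. Apply this to $D\mapsto\tau^\top D\tau$ and use (2) to obtain (a). Then apply it to $D\mapsto(D\tau)_k$ to obtain (b). $\square$

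Call $\tau\in Z\cap T_p$ *minimal* if its support is minimal by inclusion among the points of $Z\cap T_p$. A minimal point is determined by its support. Indeed, by Proposition 1(a), the line through two such points would contain a point of $Z\cap T_p$ with smaller support.

Let $R$ be the matrix obtained by stacking the members of $\mathcal C$. Set $\chi:=\chi(R)$ and $\delta:=1/(2p^2\chi^2)$. For $C\in\mathcal C$ and $k=1,\dots,p$, define the compact sets
$$\Omega(C,k):=\{t\in T_p:\ t_k\ge\delta,\ (Ct)_k\ge\delta\},\qquad \Theta(C,k):=\{\tau\in Z\cap T_p:\ (C\tau)_k\ge\delta\}.$$

**Proposition 2.** *(a) If $\tau$ is minimal, every positive number among the $\tau_k$ and the $(C\tau)_k$, $C\in\mathcal C$, is at least $\delta$.*

*(b) A matrix $D\in L$ is copositive if and only if, for all $C\in\mathcal C$ and all $k$,*
$$t^\top Dt\ge0\quad\forall t\in\Omega(C,k),\qquad (D\tau)_k\ge0\quad\forall\tau\in\Theta(C,k).\tag{6}$$
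*It suffices to impose the second group of inequalities for minimal $\tau$.*

**Proof.** We use the following form of Hoffman's bound [12, Theorem 10.5]. Let $G$ have $p$ columns, and let the inverses of its nonsingular square submatrices have entries bounded in absolute value by $\beta$. If $Gt\le b'$ and $G\tau\le b''$ is solvable, then the latter system has a solution with $\|\tau-t\|_\infty\le p\beta\|b'-b''\|_\infty$.

Consider a system consisting of $\tau\ge0$ and some of the inequalities $\tau_k\le0$ and $(C\tau)_k\le0$. Cramer's rule allows $\beta=\chi^2$. Since $p\chi^2\delta<1/p$, we obtain:

$(*)$ If a point of $T_p$ violates each inequality of such a system by at most $\delta$, then the system has a nonzero solution.

For $S\subset\{1,\dots,p\}$, let $\Sigma_S$ be the system
$$\tau\ge0,\qquad\tau_i\le0\ \ (i\notin S),\qquad(C\tau)_i\le0\ \ (i\in S,\ C\in\mathcal C).$$
Its solutions lie in $Z$ and are supported in $S$.

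(a) If $S$ is the support of a minimal point $\tau$, all solutions of $\Sigma_S$ are multiples of $\tau$. Suppose that $\tau_k$ or $(C\tau)_k$ lies in $(0,\delta)$. Adding the corresponding inequality to $\Sigma_S$ leaves only the zero solution, contrary to $(*)$.

(b) Necessity follows from Proposition 1(a). Suppose that (6) holds, with the second group restricted to minimal points. By (a) and Proposition 1(b), $D\tau\ge0$ for every minimal $\tau$.

We prove $t^\top Dt\ge0$ for $t\ge0$ by induction on the size of the support. We may assume that $t\in T_p$ and that $t$ lies in no set $\Omega(C,k)$. Apply $(*)$ to $\Sigma_S$ with $S=\{k:t_k\ge\delta\}$. It follows that the support of $t$ contains that of a minimal point $\tau$. Choose $\alpha>0$ so that $t':=t-\alpha\tau$ is non-negative and has smaller support. Then
$$t^\top Dt=t'^\top Dt'+\alpha(t+t')^\top D\tau\ge0.\qquad\square$$

### 3.2. Switched Systems

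We next give a way to express a family of inequalities by one copositive constraint. A *switched system* consists of the following data.

- Bits $\zeta_a\in\{0,1\}$, subject to equations $E\zeta=b$. Here $b$ is a $0/1$ vector and $E$ is an integer matrix whose rows have $\ell_1$-norm at most $5$.
- Non-negative variables $\xi_j$ and affine functions $g_l(\xi)$. Each variable and each function is assigned to one bit.

Its *size* $\sigma$ is the total number of bits, rows of $E$, variables, and functions. For $\varepsilon\ge0$, a vector $\xi\ge0$ is an *$\varepsilon$-solution* if, for some bit vector with $E\zeta=b$,
$$\xi_j\le\varepsilon^2\ \text{ whenever the bit of }\xi_j\text{ is }0,\qquad |g_l(\xi)|\le\varepsilon\ \text{ whenever the bit of }g_l\text{ is }1.$$
A *solution* is a $0$-solution.

Unconditional variables and equations are assigned to a bit that is fixed at $1$. An inequality is written with a slack variable assigned to the same bit as the inequality. The equation $\zeta_1+\zeta_2=\zeta_3+2\zeta_4$ makes $\zeta_3$ the exclusive or, and $\zeta_4$ the product, of $\zeta_1$ and $\zeta_2$. Thus any Boolean circuit can be encoded in $E\zeta=b$ with linear overhead.

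**Lemma 1.** *Let $F$ be a cone in a linear space $L$, let $\bar D\in F$, and let $\nu$ be a linear functional with $\nu\ge0$ on $F$ and $\nu(\bar D)>0$. Consider a switched system of size $\sigma$ and a function $\varphi(D,\xi)$ that is linear in $D\in L$ and a polynomial of degree at most two in $\xi$. Suppose that $\Gamma\ge\max\{10,\sigma\}$ satisfies the following conditions.*

*(H1) The coefficients of the $g_l$ are at most $\Gamma$ in absolute value, and $\mathbf e^\top\xi\le\Gamma$ for every solution. For $D\in F$, the coefficients of $\varphi(D,\cdot)$ are at most $\Gamma\nu(D)$ in absolute value.*

*(H2) Every $\varepsilon$-solution with $\varepsilon\le1/\Gamma$ satisfies*
$$\varphi(D,\xi)\ge-\Gamma\varepsilon^2\nu(D)\quad\forall D\in F,\qquad\varphi(\bar D,\xi)\ge\nu(\bar D)/\Gamma.$$

*Then there is a linear map $\Phi:L\to\mathcal S^q$ with $q\le2\sigma+2$ such that:*

*(a) $\Phi(F)\subset\mathcal{COP}^q$;*

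*(b) if $D\in L$ and $\Phi(D)\in\mathcal{COP}^q$, then $\varphi(D,\xi)\ge0$ for every solution $\xi$;*

*(c) $\Gamma^{-c_1}\nu(\bar D)\le v^\top\Phi(\bar D)v\le\Gamma^{c_1}\nu(\bar D)$ on $T_q$, where $c_1$ is an absolute constant.*

The proof is in Appendix A.1. Condition (H2) requires an error of order $\varepsilon^2$, although the equations hold only to order $\varepsilon$. In the applications, a correction term in $\varphi$ cancels the first-order error.

### 3.3. A Strictly Feasible Representation

**Proposition 3.** *Let $L\subset\mathcal S^p$ be a subspace, $F=L\cap\mathcal{COP}^p$, and $0\ne\bar D\in F$. Suppose that $\{\bar D\}$ is dominating. Then there is a linear map $\Phi:L\to\mathcal S^m$, $m=O(p^3)$, such that $\Phi^{-1}(\mathcal{COP}^m)=F$, the matrix $\Phi(\bar D)$ is strictly copositive, and $\kappa(\Phi(\bar D))$ is polynomially bounded in $p$ and $\chi(\bar D)$.*

**Proof.** Use the notation of Section 3.1 with $\mathcal C=\{\bar D\}$. Write $O^*(\cdot)$ for estimates whose constants are polynomially bounded in $p$ and $\chi$. Put
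$$\nu(D):=\mathbf e^\top D\mathbf e+2p\operatorname{trace}D.$$
A copositive $D$ satisfies $D_{ij}\ge-(D_{ii}+D_{jj})/2$, and therefore $\nu(D)\ge\sum_{i,j}|D_{ij}|$. Also $0<\nu(\bar D)\le3p^2\chi$. For each $k$ we apply Lemma 1 to two systems.

*First system.* Take the unconditional constraints defining $\Omega(\bar D,k)$, and let $\varphi:=t^\top Dt$. This function is non-negative for $D\in F$. If $\varepsilon\le\delta/2$, an $\varepsilon$-solution has $t_k\ge\delta/2$ and $(\bar Dt)_k\ge\delta/2$. Evaluating the form of $\bar D$ at $t-\alpha e_k\ge0$, where $\alpha=\delta/(2\chi)$, gives
$$t^\top\bar Dt\ge\alpha\delta-\alpha^2\chi=\delta^2/(4\chi).$$

*Second system.* Take bits $\zeta_i$ and $\zeta_{ij}=\zeta_i\zeta_j$, and write $S:=\{i:\zeta_i=1\}$. Assign a variable $\tau_i$ to $\zeta_i$ and variables $Y^\pm_{ij}$ to $\zeta_{ij}$. Put $Y:=Y^+-Y^-$. Impose
$$\mathbf e^\top\tau=1,\qquad(\bar D\tau)_k\ge\delta,\qquad Y^\pm_{ij}\le\chi^2$$
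unconditionally, together with the switched constraints
$$\tau_i\ge\delta,\quad(\bar D\tau)_i=0\quad(i\in S),\qquad(\bar DY\bar D)_{ij}=\bar D_{ij}\quad(i,j\in S).$$
Define
$$\varphi:=e_k^\top D(\tau-Y\bar D\tau).$$
The correction $Y\bar D\tau$ is a Newton step for the equations $(\bar D\tau)_i=0$, $i\in S$. It vanishes at every solution.

For any non-empty $S$, the matrix $A:=\bar D_{SS}$ has a generalized inverse $A^-$ with $AA^-A=A$ and $\|A^-\|\le\chi^2$: invert a maximal nonsingular submatrix and pad with zeros. By Proposition 2(a), every minimal $\tau\in\Theta(\bar D,k)$ therefore occurs in a solution, and there $\varphi=(D\tau)_k$.

Now take an $\varepsilon$-solution, where $1/\varepsilon$ exceeds a sufficiently large polynomial in $p$ and $\chi$. The entries of $\tau$ outside $S$, and of $Y$ outside $S\times S$, are at most $\varepsilon^2$ in absolute value. Hence $S\ne\varnothing$ and
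$$A\tau_S=O^*(\varepsilon),\qquad A-AY_{SS}A=O^*(\varepsilon).$$
For $\tau':=\tau_S-Y_{SS}A\tau_S$, it follows that
$$A\tau'=(A-AY_{SS}A)\,A^-\,(A\tau_S)=O^*(\varepsilon^2).$$
The vector $\tau'':=\tau'-A^-A\tau'$ lies in $\ker A$ and equals $\tau_S+O^*(\varepsilon)$. It is positive, because $\tau_i\ge\delta-\varepsilon$ on $S$. Padded with zeros, it belongs to $Z$, and
$$\tau-Y\bar D\tau=\tau''+O^*(\varepsilon^2).$$
Proposition 1(a) now gives $\varphi(D,\xi)\ge-O^*(\varepsilon^2)\nu(D)$ for $D\in F$. Moreover, $\varphi(\bar D,\xi)\ge\delta-O^*(\varepsilon)\ge\delta/2$.

Both systems have size $O(p^2)$ and satisfy (H1) and (H2) with $\Gamma=O^*(1)$. Let $\Phi$ be the block-diagonal sum of the resulting $2p$ maps. Lemma 1(a),(b) and Proposition 2(b) give $\Phi^{-1}(\mathcal{COP}^m)=F$. By Lemma 1(c) and the Cauchy–Schwarz inequality, $\Phi(\bar D)$ is strictly copositive and $\kappa(\Phi(\bar D))\le2p\,\Gamma^{2c_1}$. $\square$

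### 3.4. Reduction of the Condition Number

For rational $\bar D$, the bound in Proposition 3 can be exponential in the binary length. We remove this loss by splitting each test vector into a grid point and a small remainder. A Boolean circuit evaluates the forms at the grid point, so that all cancellation between large numbers takes place inside the circuit.

**Proposition 4.** *For every strictly copositive $H\in\mathcal S^m$ there is a linear map $\Psi:\mathcal S^m\to\mathcal S^q$ such that $\Psi^{-1}(\mathcal{COP}^q)=\mathcal{COP}^m$, the matrix $\Psi(H)$ is strictly copositive, and both $q$ and $\kappa(\Psi(H))$ are polynomially bounded in $m$ and $\log\kappa(H)$.*

**Proof.** Scale $H$ so that its form has minimum $1$ and maximum $\kappa:=\kappa(H)$ on $T_m$. Put $d:=m(m+1)/2$.

*Step 1: coordinates.* The functionals $f_t(D):=t^\top Dt/t^\top Ht$, $t\in T_m$, form a compact set that spans the dual of $\mathcal S^m$. Choose $f_1,\dots,f_d$ among them with the largest absolute determinant, and let $D_1,\dots,D_d$ be the dual basis. Cramer's rule gives $|f_t(D_i)|\le1$. Thus
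$$D=\sum_if_i(D)D_i,\qquad H=\sum_iD_i,\qquad|t^\top D_it|\le t^\top Ht\quad\forall t\ge0.\tag{7}$$
By (3), $\|H\|\le3\kappa$ and $\|D_i\|\le3\kappa$. Put $\nu:=\sum_if_i$. Each $f_i$ is non-negative on $\mathcal{COP}^m$, and $\nu(H)=d$.

*Step 2: a grid.* Let $r$ be the least integer for which $\eta:=2^{-r}\le1/(100m^2\kappa)$. Suppose that $\hat t\ge0$, $\mathbf e^\top\hat t\le1$, and $t=\hat t+\eta u$ with $u\in[0,2]^m$. If $\|D\|\le3\kappa$, then
$$|t^\top Dt-\hat t^\top D\hat t|\le3\kappa(4m\eta+4m^2\eta^2)\le0.15.\tag{8}$$
Choose symmetric matrices $\hat D_i$ with entries in $\eta\mathbb Z$ and $\|D_i-\hat D_i\|\le\eta$. The numbers $\gamma_i:=\hat t^\top\hat D_i\hat t$ satisfy
$$\sum_i|\gamma_i-\hat t^\top D_i\hat t|\le d\eta\le0.01.\tag{9}$$
Call a grid point $\hat t\in\eta\mathbb Z_+^m$ *accepted* if
$$\mathbf e^\top\hat t\le1,\qquad|\gamma_i|<2\ \ \forall i,\qquad\sum_i\gamma_i\ge\tfrac12.$$
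Relations (7)–(9) have two consequences.

(A) Every $t\ge0$ with $t^\top Ht=1$ equals $\hat t+\eta u$ for an accepted $\hat t$ and some $u\in[0,1]^m$. Indeed, $\mathbf e^\top t\le1$, and it suffices to round $t$ down.

(B) If $\hat t$ is accepted and $u\in[0,2]^m$, then $t=\hat t+\eta u$ satisfies $t^\top Ht\ge1/3$.

*Step 3: a circuit.* The entries of $\hat D_i/\eta$ are integers with $O(r)$ digits. Using circuits for addition, multiplication, and comparison, build a Boolean circuit of size polynomial in $m$ and $r$ whose inputs are the binary digits of $\hat t$. It decides acceptance and, for accepted $\hat t$, outputs the digits of all the numbers $\gamma_i+2\in(0,4)$ and $\hat t_j\hat t_l\in[0,1]$. Encode it as $E\zeta=b$, with the acceptance bit fixed at $1$.

For $t=\hat t+\eta u$ we have the exact identity
$$t^\top D_it=\gamma_i+\sum_{j,l}(D_i-\hat D_i)_{jl}\,\hat t_j\hat t_l+2\eta\sum_{j,l}(D_i)_{jl}\,\hat t_ju_l+\eta^2u^\top D_iu.\tag{10}$$
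Expand $\gamma_i+2$, $\hat t_j\hat t_l$, and $\hat t_j$ in their digits. The right-hand side becomes a sum of at most $N$ terms, where $N$ is polynomially bounded in $m$ and $r$. Each term is a multiple of $1$, $\zeta_a$, $\zeta_au_l$, or $u_ju_l$, with a coefficient of absolute value at most $2$.

*Step 4: a switched system.* Take unconditional variables $u_l$ with $0\le u_l\le1$. To each bit $\zeta_a$ assign variables $y_a,w_{a1},\dots,w_{am}$ and the equations $y_a=1$, $w_{al}=u_l$. Obtain quadratic polynomials $\varphi_i(\xi)$ from the expansion of (10) by the substitutions
$$\zeta_a\ \longmapsto\ 2y_a-y_a^2,\qquad \zeta_au_l\ \longmapsto\ y_au_l+(1-y_a)w_{al}.$$
Consider an $\varepsilon$-solution with $\varepsilon\le1$. Its bits encode an accepted $\hat t$, and $u\in[0,2]^m$. If $\zeta_a=1$, the two substitution errors are $-(1-y_a)^2$ and $(1-y_a)(w_{al}-u_l)$. If $\zeta_a=0$, then $y_a,w_{al}\le\varepsilon^2$. In both cases each error is at most $3\varepsilon^2$ in absolute value. Hence
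$$|\varphi_i(\xi)-t^\top D_it|\le6N\varepsilon^2,\qquad t=\hat t+\eta u\ge0.\tag{11}$$
Put $\varphi(D,\xi):=\sum_if_i(D)\varphi_i(\xi)$. By (7), (11), and (B),
$$\varphi(D,\xi)\ge-6N\varepsilon^2\nu(D)\quad\forall D\in\mathcal{COP}^m,\qquad\varphi(H,\xi)\ge\tfrac13-6Nd\,\varepsilon^2.$$
Thus (H1) and (H2) hold for $F=\mathcal{COP}^m$ and $\bar D=H$, with $\Gamma$ polynomially bounded in $m$ and $r$.

Let $\Psi$ be the map given by Lemma 1. It preserves copositivity and satisfies the required bounds. Conversely, suppose that $\Psi(D)$ is copositive. Lemma 1(b), statement (A), and (11) with $\varepsilon=0$ give $t^\top Dt\ge0$ for every $t\ge0$ with $t^\top Ht=1$. Hence $D$ is copositive. $\square$

## 4. The Regularization Algorithm

### 4.1. Description of the Algorithm and Proof of Theorem 1

As in [5], we homogenize the constraints, so that feasibility need not be assumed.

**Initialization.** Put
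$$L_0:=\Bigl\{\operatorname{diag}\Bigl(\sum_{j=0}^ny_jA_j,\ y_0\Bigr):\ y_0,\dots,y_n\in\mathbb R\Bigr\}\subset\mathcal S^{p+1},\qquad F_0:=L_0\cap\mathcal{COP}^{p+1}.$$

**Iteration # $i$, $i\ge0$.** We have a subspace $L_i$ with $F_0\subset L_i\subset L_0$. If $L_i=\{0\}$, then STOP: $X=\varnothing$.

Otherwise, let $\mathcal C$ consist of a basis of $L_i$ and the negative of its sum. Construct the index sets of Section 3.1, with $p+1$ in place of $p$, and consider
$$SIP_i:\quad\max_{D\in L_i,\ \mu\in\mathbb R}\mu\quad\text{s.t.}\quad t^\top Dt\ge\mu\ \ \forall t\in\Omega(C,k),\qquad(Dt)_k\ge\mu\ \ \forall t\in\Theta(C,k),$$
where $C$ and $k$ take all their values. There are $O((n+1)p)$ index sets, each defined by $O((n+1)p)$ linear or quadratic constraints. The pair $D=0$, $\mu=-1$ is a Slater point.

If there is a feasible pair $(D,\mu)$ with $\mu>0$, go to the *Final step*.

Otherwise, the left-hand sides form a compact set of linear functionals on $L_i$. This set is non-empty by Proposition 2(b), since the copositive cone contains no line. By separation, a convex combination of these functionals is zero. Its coefficients are Lagrange multipliers of $SIP_i$.

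Each functional is non-negative on $F_0$, so any one with a positive multiplier vanishes on $F_0$. Choose one, and let $t\in\Omega(C,k)$ or $t\in\Theta(C,k)$ be its index. In either case $(Dt)_k=0$ for all $D\in F_0$; in the first case this follows from (2). Put
$$L_{i+1}:=\{D\in L_i:(Dt)_k=0\}$$
and go to the next iteration.

Since $(Ct)_k\ge\delta$, the dimension decreases. As $\dim L_0\le n+1$, at most $n+1$ problems $SIP_i$ are solved.

**Final step.** By Proposition 2(b) and compactness, the matrix $D$ just found is interior to $F_0$ relative to $L_i$. Let $y_0,\dots,y_n$ be coefficients representing it.

If $y_0=0$, the last diagonal entry vanishes on all of $F_0$. Then STOP: $X=\varnothing$.

Otherwise, put $x^0:=(y_1,\dots,y_n)^\top/y_0$. The affine set
$$\{x:\operatorname{diag}(\mathcal A(x),1)\in L_i\}$$
contains $X$, and a neighborhood of $x^0$ in this set lies in $X$. Hence this set is $\operatorname{aff}X$, and $x^0\in\operatorname{relint}X$. This proves Theorem 1(i).

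Now choose any $\bar x\in\operatorname{relint}X$, and put
$$\bar D:=\mathcal A(\bar x),\qquad L:=\operatorname{span}\mathcal A(X),\qquad F:=L\cap\mathcal{COP}^p.$$
For $x\in X$, the point $\bar x$ is a proper convex combination of $x$ and a feasible point. Therefore the convex cone $\mathbb R_+\bar D-F$ contains both $\mathcal A(x)$ and $-\mathcal A(x)$. It follows that $\{\bar D\}$ is dominating for $L$.

If $\bar D=0$, then $L=\{0\}$ and $X=\operatorname{aff}X$, and we take $q=1$, $\mathcal A^*\equiv1$. Otherwise, take $\Phi$ from Proposition 3 and $\Psi$ from Proposition 4 with $H=\Phi(\bar D)$. Set
$$\mathcal A^*(x):=\Psi\bigl(\Phi(\mathcal A(x))\bigr),\qquad x\in\operatorname{aff}X.$$
Then (4) holds and $\mathcal A^*(\bar x)=\Psi(H)$ is strictly copositive. Since $H$ has order $O(p^3)$ and $\log\kappa(H)=O(\log(p\,\chi(\bar D)))$, we obtain (5). Theorem 1 is proved. $\square$

**Remark 1.** A relative interior point of a nonzero face of $\mathcal{COP}^p$ is dominating for the span of that face. Propositions 3 and 4 therefore give the same representation for every such face, including the minimal face of (1) when it is nonzero.

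### 4.2. Comparison with Earlier Algorithms and Lower Bounds

For a feasible problem, the algorithms of [5] end with a description
$$X=\{x:\ \mathcal A(x)\tau\ge0\ \ \forall\tau\in W,\quad t^\top\mathcal A(x)t\ge0\ \ \forall t\in\Omega\}.\tag{12}$$
Here $W$ is a finite set of immobile indices, $\Omega\subset T_p$ is compact, and some feasible point satisfies the second group of inequalities strictly. Each iteration adds at most $n+2$ indices to $W$.

In the next two statements, a *regularization at $\bar x$* means any affine map satisfying (4) whose value at $\bar x$ is strictly copositive. Its order is $q$, and $\kappa^*:=\kappa(\mathcal A^*(\bar x))$. The proofs are in Appendices A.2 and A.3.

**Proposition 5.** *For every $n\ge1$ there is a problem (1) with $p=2n+2$, integer data of absolute value at most $n+1$, and $X=\{x:\|x\|_1\le1\}$, such that:*

*(a) every description (12) has $|W|\ge2^n$, so each algorithm of [5] needs at least $2^n/(n+2)$ iterations;*

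*(b) every regularization at $0$ satisfies $\kappa^*\ln q\ge n/32$.*

For these problems Theorem 1 uses at most $n+1$ auxiliary problems and, at $\bar x=0$, gives $q$ and $\kappa^*$ polynomial in $n$. Part (b) shows that a regularization of polynomial order cannot avoid polynomial growth of $\kappa^*$.

**Proposition 6.** *Let $K\ge2$, $\bar x=(1,1)^\top$, and*
$$\mathcal A(x)=\begin{pmatrix}x_1&K(3-x_1-x_2)\\K(3-x_1-x_2)&x_2\end{pmatrix}.$$
*Every regularization at $\bar x$ satisfies $K<(48\kappa^*)^{q2^q}$.*

Thus the right-hand side of (5) cannot be replaced by any function of $n$ and $p$ alone. The point $\bar x$ is well centered here: for every $K$, the set $X$ lies between the triangles $\{x\ge0:x_1+x_2\le3\}$ and $\{x\ge0:x_1+x_2\le6\}$.

## 5. Conclusions

Every feasible linear copositive problem can be regularized within the class of linear copositive problems, with any prescribed relative interior point $\bar x$ as a Slater point. The order and the condition number can both be made polynomial in $p$ and $\log\chi(\mathcal A(\bar x))$. Unlike in semidefinite programming, they cannot both be bounded independently of the data.

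We have not optimized the exponent $c_0$, and a gap remains between the dependence on $\log\chi$ in (5) and the doubly logarithmic lower bound implied by Proposition 6. The construction uses $\chi$ and a maximum-volume basis, for which we give no polynomial-time procedure. Finally, rational data in (1) do not by themselves guarantee a rational relative interior point of small binary length.

## Appendix A

### A.1. Proof of Lemma 1

Introduce the non-negative vector $v=(\theta,\xi,z,\bar z,s^+,s^-,\omega)$. It has a pair $z_a,\bar z_a$ for each bit, a pair $s_l^\pm$ for each function, and two scalars $\theta,\omega$. Let $\tilde g_l$ and $\tilde\varphi$ be the homogenizations of $g_l$ and $\varphi$ by $\theta$, of degrees one and two, respectively. Let $a(j)$ and $a'(l)$ be the bits of $\xi_j$ and $g_l$. Define
$$\begin{aligned}h(v):={}&\|z+\bar z-\theta\mathbf e\|_2^2+\|Ez-\theta b\|_2^2+\sum_l(\tilde g_l-s_l^++s_l^-)^2+(\mathbf e^\top v-2\Gamma^3\theta)^2\\&+\sum_az_a\bar z_a+\sum_j\bar z_{a(j)}\xi_j+\sum_lz_{a'(l)}(s_l^++s_l^-).\end{aligned}$$
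Every summand is non-negative for $v\ge0$. Define $\Phi$ by
$$v^\top\Phi(D)v:=\tilde\varphi(D,v)+37\,\Gamma^9\nu(D)h(v).$$

Given a solution $\xi$ with bits $\zeta$, set $\theta=1$, $z=\zeta$, and $\bar z=\mathbf e-\zeta$. Let $s_l^\pm$ be the positive and negative parts of $g_l(\xi)$. Together with $\xi$, these coordinates sum to at most $1+2\Gamma+\Gamma^2(1+\Gamma)\le2\Gamma^3$. We can therefore choose $\omega\ge0$ so that $h(v)=0$. This proves (b).

For an arbitrary $v\ge0$, put $h:=h(v)$ and $\varepsilon:=2\sqrt h$. Then $\mathbf e^\top v\le2\Gamma^3\theta+\varepsilon$.

*Case 1: $\theta\le\Gamma\varepsilon$.* Here $(\mathbf e^\top v)^2\le36\Gamma^8h$. For $D\in F$, condition (H1) gives $|\tilde\varphi(D,v)|\le36\Gamma^9\nu(D)h$. Hence
$$v^\top\Phi(D)v\ge\nu(D)h\ge\nu(D)(\mathbf e^\top v)^2/(36\Gamma^8).$$

*Case 2: $\theta>\Gamma\varepsilon$.* By homogeneity assume $\theta=1$, so that $\varepsilon<1/\Gamma\le1/10$. Put $\zeta_a=1$ if $z_a\ge\bar z_a$, and $\zeta_a=0$ otherwise.

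The larger of $z_a,\bar z_a$ is at least $1/3$, so the smaller is at most $3h$. Therefore $|z_a-\zeta_a|\le\sqrt h+3h\le\varepsilon$, and
$$\|E\zeta-b\|_\infty\le\varepsilon/2+5\varepsilon<1.$$
By integrality, $E\zeta=b$. If $\zeta_{a(j)}=0$, then $\xi_j\le3h\le\varepsilon^2$. If $\zeta_{a'(l)}=1$, then $s_l^++s_l^-\le3h$, and so $|g_l(\xi)|\le\varepsilon$. Thus $\xi$ is an $\varepsilon$-solution.

By (H2), $\tilde\varphi(D,v)\ge-4\Gamma\nu(D)h$, and hence $v^\top\Phi(D)v\ge0$ for $D\in F$. Since $\mathbf e^\top v\le3\Gamma^3$, we also have
$$v^\top\Phi(\bar D)v\ge\nu(\bar D)/\Gamma\ge\nu(\bar D)(\mathbf e^\top v)^2/(9\Gamma^7).$$

The two cases prove (a) and the lower bound in (c). The upper bound follows from (H1) and the fact that the coefficients of $h$ are polynomially bounded in $\Gamma$. $\square$

### A.2. Proof of Proposition 5

Write $t=(a,b,s,\lambda)\in\mathbb R^n\times\mathbb R^n\times\mathbb R\times\mathbb R$, put $\rho:=a+b-s\mathbf e$, and define
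$$t^\top\mathcal A(x)t:=\|\rho\|_2^2+2\lambda\bigl(s-x^\top(a-b)\bigr)+2\lambda^2.$$
If $\|x\|_1\le1$ and $t\ge0$, then $x^\top(a-b)\le\sum_i|x_i|(s+\rho_i)\le s+\|\rho\|_2$. Hence
$$t^\top\mathcal A(x)t\ge(\|\rho\|_2-\lambda)^2+\lambda^2.$$
If $\|x\|_1>1$, take $s=1$ and $a+b=\mathbf e$ with $a,b\ge0$ and $x^\top(a-b)=\|x\|_1$. The form is then negative for small $\lambda>0$. Thus $X$ is the unit $\ell_1$-ball. All matrices $\mathcal A(x)$, $x\in X$, have the same zeros, given by $\rho=0$ and $\lambda=0$.

(a) The set $\Omega$ in (12) contains none of these zeros. By compactness, the inequalities indexed by $\Omega$ hold strictly on a neighborhood of $X$. Hence $X$ is both open and closed in the polyhedron $\{x:\mathcal A(x)\tau\ge0\ \forall\tau\in W\}$, and it equals that polyhedron.

For an immobile $\tau$, only the last component of $\mathcal A(x)\tau$ depends on $x$. Since $X$ has $2^n$ facets, $|W|\ge2^n$.

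(b) Put $H:=\mathcal A^*(0)$, scaled so that its form has minimum $1$ on $T_q$. For $v\in T_q$, define $y(v)\in\mathbb R^n$ by
$$v^\top\mathcal A^*(x)v=(v^\top Hv)\bigl(1-y(v)^\top x\bigr).$$
Since $\pm e_j\in X$, we have $y(v)\in[-1,1]^n$.

Fix $u\in\{-1,1\}^n$. As $u/n$ is a boundary point of $X$, some $v\in T_q$ satisfies $y(v)^\top u=n$. The matrix $Q:=\mathcal A^*(3u/(2n))$ then has $v^\top Qv\le-1/2$ and $Q_{ii}\le5\kappa^*/2$.

Let $r:=\lfloor5\kappa^*\rfloor+2\le7\kappa^*$, and let $\hat v$ be the average of $r$ independent unit vectors drawn from the distribution $v$. Then
$$\mathbb E\,\hat v^\top Q\hat v=\frac{r-1}r\,v^\top Qv+\frac1r\sum_iv_iQ_{ii}<0.$$
So one of the at most $q^r$ averages of $r$ unit vectors satisfies $y(\hat v)^\top u>2n/3$.

For a fixed $y\in[-1,1]^n$, Hoeffding's inequality shows that $y^\top u>2n/3$ holds for at most a fraction $\exp(-2n/9)$ of the sign vectors $u$. Hence $r\ln q\ge2n/9$, and $\kappa^*\ln q\ge2n/63\ge n/32$. $\square$

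### A.3. Proof of Proposition 6

The map $\mathcal A$ parametrizes the plane $D_{11}+D_{22}+D_{12}/K=3$, which meets every ray of $\mathcal{COP}^2$. Let $\Psi:\mathcal S^2\to\mathcal S^q$ be the linear map with $\Psi(\mathcal A(x))=\mathcal A^*(x)$. It sends copositive matrices to copositive matrices, and boundary points of $\mathcal{COP}^2$ to matrices that are not strictly copositive. Put $H:=\mathcal A(\bar x)$.

For $s\in[1,K]$, let
$$t_s:=\begin{pmatrix}s\\1\end{pmatrix},\qquad D_s:=\begin{pmatrix}1&-s\\-s&s^2\end{pmatrix}.$$
Since $D_s$ is a boundary point, there is a nonzero $v_s\ge0$ with $v_s^\top\Psi(D_s)v_s=0$. The functional $D\mapsto v_s^\top\Psi(D)v_s$ is non-negative on positive semidefinite matrices, zero at $D_s$, and positive at $H$. It is therefore a positive multiple of $t_s^\top Dt_s$. Scale $v_s$ so that
$$v_s^\top\Psi(D)v_s=t_s^\top Dt_s\qquad\forall D\in\mathcal S^2.\tag{A1}$$

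Suppose that $s<s'$ and that $v_s,v_{s'}$ have the same support. By (2), the functional $D\mapsto v_s^\top\Psi(D)v_{s'}$ vanishes at $D_s$ and $D_{s'}$. These matrices are linearly independent and $\dim\mathcal S^2=3$. Hence, for some number $\rho(s,s')$,
$$v_s^\top\Psi(D)v_{s'}=\rho(s,s')\,t_s^\top Dt_{s'}\qquad\forall D\in\mathcal S^2.\tag{A2}$$
We have $t_s^\top Ht_s\le4Ks$ and $t_s^\top Ht_{s'}\ge Ks'$. Taking $D=H$ and using (3) and (A1), we obtain
$$|\rho(s,s')|\,Ks'\le\|\Psi(H)\|\,(\mathbf e^\top v_s)(\mathbf e^\top v_{s'})\le3\kappa^*\cdot4K\sqrt{ss'}.$$
Thus $|\rho(s,s')|\le12\kappa^*\sqrt{s/s'}$.

Consider the numbers $s_j:=(48\kappa^*)^{2j}$, $j\ge0$, that do not exceed $K$. Fix a support $S$ and restrict attention to those $j$ for which $v_{s_j}$ has support $S$. By (A1) and (A2), the matrix with entries
$$v_{s_i}^\top\Psi(e_2e_2^\top)\,v_{s_j}$$
has unit diagonal, and its $(i,j)$ entry is at most $4^{-|i-j|}$ in absolute value. It is strictly diagonally dominant and hence nonsingular. The corresponding vectors are therefore linearly independent, so there are at most $|S|$ of them.

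Summing over all supports shows that at most $q2^{q-1}$ of the numbers $s_j$ lie in $[1,K]$. Therefore $K<(48\kappa^*)^{q2^q}$. $\square$

## References

1. Burer, S. On the copositive representation of binary and continuous nonconvex quadratic programs. *Math. Program.* **2009**, *120*, 479–495.
2. Borwein, J.M.; Wolkowicz, H. Regularizing the abstract convex program. *J. Math. Anal. Appl.* **1981**, *83*, 495–530.
3. Waki, H.; Muramatsu, M. Facial reduction algorithms for conic optimization problems. *J. Optim. Theory Appl.* **2013**, *158*, 188–215.
4. Gowda, M.S.; Sznajder, R.; Tao, J. The automorphism group of a completely positive cone and its Lie algebra. *Linear Algebra Appl.* **2013**, *438*, 3862–3871.
5. Kostyukova, O.; Tchemisova, T. Regularization algorithms for linear copositive programming problems: An approach based on the concept of immobile indices. *Algorithms* **2022**, *15*, 59.
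6. Kostyukova, O.I.; Tchemisova, T.V. Regularization algorithms for linear copositive problems. *RAIRO Oper. Res.* **2022**, *56*, 1353–1371.
7. Kostyukova, O.I.; Tchemisova, T.V. On equivalent representations and properties of faces of the cone of copositive matrices. arXiv:2012.03610.
8. Kostyukova, O.I.; Tchemisova, T.V. On strong duality in linear copositive programming. arXiv:2004.09865.
9. Hildebrand, R. Minimal zeros of copositive matrices. *Linear Algebra Appl.* **2014**, *459*, 154–174.
10. Awerbuch, B.; Kleinberg, R. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* **2008**, *74*, 97–114.
11. Nesterov, Yu. *Random Walk in a Simplex and Quadratic Optimization over Convex Polytopes*; CORE Discussion Paper 2003/71, 2003.
12. Schrijver, A. *Theory of Linear and Integer Programming*; Wiley: Chichester, UK, 1986.
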